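# THE PRICE OF RANDOMIZATION IN LEARNING TREATMENT RULES FROM FUNCTIONAL PREDICTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel D-learning estimates a treatment rule from functional predictors without modelling the main effect. It relies on a fair coin, which gives the inferior treatment to half of the trial's patients. We ask how much of this harm is necessary. Under source, capacity and moment conditions, and for margin exponents at most one, we determine the minimax harm over all adaptive designs. We also determine the minimax regret of the final rule under every harm budget above a constant multiple of that minimum. All bounds match up to constant factors. For positive margin exponents the trade-off has a plateau: over a polynomial range of budgets, extra harm buys nothing. Beyond it, a plain randomized trial on a subset of the patients is optimal. The trade-off disappears if the main effect vanishes or the predictor is symmetric.

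## 1. Introduction

An individualized treatment rule (ITR) chooses a treatment from a patient's baseline data, which may be an image or a curve. Fan, Lv and Shi [10] learn such rules by combining D-learning [17] with regularization in a reproducing kernel Hilbert space. In their model the treatment effect is smooth, while the main effect is only required to have bounded variance. This suffices because treatments are assigned by a fair coin, which turns the main effect into noise. The patients in the trial pay for the coin, and we study how far their loss can be reduced by assigning treatments adaptively.

Let $\mathcal T$ be a compact subset of a Euclidean space, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal T)$. Patients arrive one at a time. Their predictors $x_i$ are independent copies of a centered $X\in L^2(\mathcal T)$ with $\mathbb E\|X\|^2<\infty$. Treatment $a_i\in\{-1,1\}$ produces the real outcome
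$$y_i=\langle\mu_0,x_i\rangle+a_i\eta_0(x_i)+\epsilon_i,\qquad \eta_0(x)=\langle\beta_0,x\rangle,$$
where $\mu_0,\beta_0\in L^2(\mathcal T)$. The $\epsilon_i$ are i.i.d., centered and independent of the predictors.

A *design* chooses $a_i$ from $x_i$, the earlier data and auxiliary randomness. After $n$ patients it returns a rule $\hat f:L^2(\mathcal T)\to\{-1,1\}$. Relative to the optimal rule $\operatorname{sign}\eta_0$, the *harm* to the participants and the *regret* of a rule $f$ for a future patient are
$$\mathcal H_n=\mathbb E\sum_{i=1}^n\big(|\eta_0(x_i)|-a_i\eta_0(x_i)\big),\qquad \operatorname{Reg}(f)=\mathbb E_X\big[|\eta_0(X)|-f(X)\eta_0(X)\big].$$

Let $K$ be a Mercer kernel on $\mathcal T$ whose integral operator $L_K$ has infinite rank, and let $H_K$ be its Hilbert space. The estimator of [10] based on $m$ patients is
$$\hat\beta_m=\arg\min_{\beta\in H_K}\Big\{\frac1m\sum_{i=1}^m(\langle\beta,x_i\rangle-a_iy_i)^2+\lambda\|\beta\|_K^2\Big\}.\tag{1}$$
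With $L_C$ the covariance operator of $X$, put $T_0=L_K^{1/2}L_CL_K^{1/2}$ and $T_1=L_C^{1/2}L_KL_C^{1/2}$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Fix $0\le\gamma\le1$, $4\le p<\infty$, $0<\theta\le\frac12$, $\alpha\ge\frac12$ and $M\ge1$.

**Assumption 1.** $\mathbb P(|\eta_0(X)|\le t)\le Mt^\gamma$ for all $t>0$.

**Assumption 2.** $\|L_C^{1/2}\mu_0\|\le M$, $\|\epsilon\|_p\le M$, and $\|\langle X,f\rangle\|_p\le M\|\langle X,f\rangle\|_2$ for all $f\in L^2(\mathcal T)$.

**Assumption 3.** $L_C^{1/2}\beta_0=T_1^\theta g_0$ with $\|g_0\|\le M$.

**Assumption 4.** $\mathcal N(\lambda):=\operatorname{Tr}((T_0+\lambda I)^{-1}T_0)\le M\lambda^{-1/(2\alpha)}$ for all $\lambda>0$.

For $p=4$ these are the four assumptions of [10] with uniform constants, except that Assumption 1 also counts the event $\eta_0(X)=0$. Let $\mathcal P$ be the class of models satisfying them, and set
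$$s=2\alpha\theta,\qquad \kappa=\Big(1+\frac\gamma p\Big)\Big(2+\frac1s\Big).$$
The symbols $\lesssim$ and $\asymp$ hide constants depending only on $\gamma,p,\theta,\alpha,M$. In the next two theorems, $n$ is large and $M$ exceeds a constant $M_0(p)$.

**Theorem 1.1.** *The minimax harm is*
$$\inf_{\rm designs}\ \sup_{\mathcal P}\mathcal H_n\asymp n^{\frac{\kappa-1}{\kappa+\gamma}}.$$

**Theorem 1.2.** *There is a constant $c_*$ such that, for every budget $H$ with $c_*n^{\frac{\kappa-1}{\kappa+\gamma}}\le H\le n$,*
$$\inf_{{\rm designs}:\ \sup_{\mathcal P}\mathcal H_n\le H}\ \sup_{\mathcal P}\mathbb E\operatorname{Reg}(\hat f)\asymp\min\Big\{n^{-\frac{1+\gamma}{\kappa+\gamma}},\ H^{-\frac{1+\gamma}{\kappa}}\Big\}.$$

The designs attaining these rates do not know the law of $X$. The lower bounds hold even if that law is revealed.

The next result locates the source of the cost. The *greedy design* takes $a_i=\operatorname{sign}\langle\hat\beta_{i-1},x_i\rangle$, with $\hat\beta_0=0$ and ties broken by a coin. It returns $\operatorname{sign}\langle\hat\beta_n,\cdot\rangle$. Here (1) is tuned with $\lambda=m^{-2\alpha/(2s+1)}$.

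**Theorem 1.3.** *For models in $\mathcal P$ such that $\mu_0=0$, or such that $X$ and $-X$ have the same law, the greedy design satisfies*
$$\mathcal H_n\lesssim n^{1-\frac{1+\gamma}\kappa},\qquad \mathbb E\operatorname{Reg}(\hat f)\lesssim n^{-\frac{1+\gamma}\kappa}.$$

**Remark 1.** Let $\gamma>0$. Raising the budget from $n^{(\kappa-1)/(\kappa+\gamma)}$ to $n^{\kappa/(\kappa+\gamma)}$ does not improve the order of the regret. For larger budgets, it is optimal to randomize about $H$ unselected patients and ignore everyone else when fitting the final rule. In particular, no design with harm $o(n)$ learns as well over $\mathcal P$ as the fair coin.

**Remark 2.** Take $p=4$, $\gamma=1$ and $\theta=\frac12$, which corresponds to $\beta_0\in H_K$. The minimax harm is $n^{(6\alpha+5)/(14\alpha+5)}$, which exceeds $n^{3/7}$ however smooth the effect is. Without the main effect, the harm is at most of order $n^{(2\alpha+5)/(10\alpha+5)}$, and this exponent tends to $1/5$.

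In bandit terminology, $\mathcal H_n$ is cumulative regret and $\operatorname{Reg}$ is simple regret. For finite-dimensional linear arms, logarithmic harm is possible under margin and covariate diversity conditions [12], even with greedy assignment [4]. The use of symmetry in Theorem 1.3 follows [4]. Kernel models for both arms are treated in [1].

Unmodelled bounded main effects are studied in [14] for linear treatment effects and in [6] for general classes. The bound of [6] is, up to logarithms, $n$ times the root of an estimation rate. With the optimal estimation rate for our class it reads $n^{(s+1)/(2s+1)}$. Theorem 1.1 has this exponent at $\gamma=0$ and a strictly smaller one for every $\gamma>0$.

Conflicts between the two kinds of regret appear in [5, 15], and tie-breaker designs [16] address a related conflict by randomizing near a cutoff. To our knowledge, neither the rate in Theorem 1.1 nor the curve in Theorem 1.2 has appeared in the literature.

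## 2. Preliminaries

Write $z=L_K^{1/2}X$, $z_i=L_K^{1/2}x_i$ and $e_i=\langle\mu_0,x_i\rangle+\epsilon_i$. Then
$$\mathbb E\,z\otimes z=T_0,\qquad a_iy_i=\eta_0(x_i)+a_ie_i,\qquad \|e_i\|_p\lesssim1.$$
Assumption 4 at $\lambda=\|T_0\|$ gives $\|T_1\|=\|T_0\|\lesssim1$. Hence $\|\eta_0(X)\|_p\lesssim1$, and every rule has bounded regret. Below, $X$ is a patient independent of the trial, and $\mathbb P,\mathbb E$ average over both.

For $0<\delta\le1$ put $\lambda=\delta^{1/\theta}$. With $Q=L_C^{1/2}L_K^{1/2}$ and $u=L_C^{1/2}\beta_0$, define
$$f_\lambda=Q^*(T_1+\lambda I)^{-1}u,\qquad r(x)=\langle\beta_0-L_K^{1/2}f_\lambda,x\rangle.$$
Since $u-Qf_\lambda=\lambda(T_1+\lambda I)^{-1}u$ and $\lambda t^{2\theta}/(t+\lambda)\le\lambda^{2\theta}$, we have
$$\mathbb E[r(X)z]=\lambda f_\lambda,\qquad \|r(X)\|_2^2+\lambda\|f_\lambda\|^2=\lambda\langle u,(T_1+\lambda I)^{-1}u\rangle\le M^2\delta^2.\tag{2}$$
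The identity $\log\det(I+T_0/t)=\int_t^\infty\mathcal N(v)\,dv/v$ gives
$$\log\det(I+2M^2T_0/\lambda)\le D:=2\alpha M(2M^2)^{1/(2\alpha)}\delta^{-1/s}.\tag{3}$$
Finally, for any event $E$ of probability at most $b$ and any fixed $f$, Hölder's inequality gives
$$\mathbb E[\langle X,f\rangle^2;E]\le M^2b^{1-2/p}\,\mathbb E\langle X,f\rangle^2.\tag{4}$$

Our first proposition uses standard tools: the variance calculation of [10], a truncation argument in the spirit of [13], and the comparison inequality of [2].

**Proposition 1.** *Suppose that $\mathbb E[a_i\langle\mu_0,x_i\rangle x_i\mid\text{earlier data}]=0$ for $i\le m$. Then (1) with $\lambda=m^{-2\alpha/(2s+1)}$ satisfies*
$$\mathbb E\operatorname{Reg}(\operatorname{sign}\langle\hat\beta_m,\cdot\rangle)\lesssim m^{-(1+\gamma)/\kappa},$$
*however ties are broken.*

*Proof.* We may assume that $m$ is large. Here $\delta=m^{-s/(2s+1)}$ and $\mathcal N(\lambda)/m\le M\delta^2$. Put $T_\lambda=T_0+\lambda I$ and $\hat T=\frac1m\sum_i z_i\otimes z_i$. Then $\hat\beta_m=L_K^{1/2}\hat g$, where
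$$(\hat T+\lambda I)(\hat g-f_\lambda)=\Delta:=\frac1m\sum_{i=1}^m\big[(r(x_i)+a_ie_i)z_i-\lambda f_\lambda\big].$$
The summands are martingale differences, by (2) and the hypothesis. Expanding in an eigenbasis of $T_0$ and using Minkowski's inequality gives $(\mathbb E\|T_\lambda^{-1/2}z\|^4)^{1/2}\le M^2\mathcal N(\lambda)$. By Cauchy–Schwarz, $\mathbb E\|T_\lambda^{-1/2}\Delta\|^2\lesssim\delta^2$.

Let $\phi(t)=\min\{t^2,4M^4\}$. If $\langle g,T_\lambda g\rangle=1$, Assumption 2 gives $\mathbb E\phi(\langle g,z\rangle)\ge\langle g,T_0g\rangle-\frac14$. Set
$$\Xi=\sup_{\langle g,T_\lambda g\rangle=1}\Big[\mathbb E\phi(\langle g,z\rangle)-\frac1m\sum_i\phi(\langle g,z_i\rangle)\Big].$$
Symmetrization and contraction give $\mathbb E\Xi\lesssim\sqrt{\mathcal N(\lambda)/m}\lesssim\delta$. The bounded differences inequality then gives $\mathbb P(\Xi>\frac14)\le e^{-cm}$ for a constant $c>0$.

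When $\Xi\le\frac14$ we have $\hat T+\lambda I\succeq\frac12T_\lambda$, so $\|T_\lambda^{1/2}(\hat g-f_\lambda)\|\le2\|T_\lambda^{-1/2}\Delta\|$. Together with (2), this shows that $w=\|L_C^{1/2}(\hat\beta_m-\beta_0)\|$ satisfies $\mathbb E[w^2;\Xi\le\frac14]\lesssim\delta^2$.

A wrong decision at $x$ forces $|\eta_0(x)|\le|\langle\hat\beta_m-\beta_0,x\rangle|$. Splitting at $|\eta_0|=t$ bounds the regret by
$$\inf_{t>0}\big(2Mt^{1+\gamma}+2M^pw^pt^{1-p}\big)\lesssim w^{p(1+\gamma)/(p+\gamma)}.$$
The exponent is at most 2, so Jensen's inequality finishes the proof. $\square$

**Proof of Theorem 1.3.** The hypothesis of Proposition 1 is trivial if $\mu_0=0$. It also holds for symmetric $X$, because the conditional mean of $a_i$ is odd in $x_i$ while $\langle\mu_0,x_i\rangle x_i$ is even. Sum the resulting bounds over $m<n$, noting that $1+\gamma<\kappa$. $\square$

## 3. Error analysis

We want to randomize only patients whose best treatment is in doubt. The difficulty is that the moment equivalence in Assumption 2 does not survive conditioning on such a subpopulation. A few of its members may have both high leverage and a large main effect. We therefore let the estimator discard high-leverage patients and abstain on them.

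The leverage trimming comes from outlier removal [9], and recursion on the removed points appears in [8]. Treating the new patient symmetrically with the sample follows [11]. Let $\delta,\lambda,D$ be as in Section 2.

**Proposition 2.** *Let $B\subset L^2(\mathcal T)$ be determined by the past, with $\mathbb P(X\in B)\le b$. Let $N$ be an integer with $Nb\ge4D$. Among the next $N$ patients, treat those in $B$ by a fair coin. From their data one can construct $B'\subset B$ and a function $\hat\eta$ on $B\setminus B'$ such that $\mathbb P(X\in B')\le b/2$ and, for all $t>0$,*
$$\mathbb E\big[|\hat\eta-\eta_0|(X);\ X\in B\setminus B',\ |\hat\eta-\eta_0|(X)>t\big]\lesssim\frac{b^{1-2/p}\delta^2}{t}+\frac{(D/(Nb))^{p/2}}{t^{p-1}}.\tag{5}$$

*Proof.* Number the new patients $1,\dots,N$. Put $x_0=X$ and give this patient an independent noise $\epsilon_0$. Given the past, the pairs $(x_i,e_i)$, $0\le i\le N$, are i.i.d. and independent of the coins. Set
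$$\Lambda=Nb^{1-2/p}\lambda,\qquad \tau=\frac{2D}{Nb}\le\frac12,\qquad F_0=\{0\le i\le N:x_i\in B\}.$$

**Step 1.** Trimming. For $F\subset F_0$ let $V_F=\Lambda I+\sum_{i\in F}z_i\otimes z_i$. Call $F$ *flat* if $\langle z_i,V_F^{-1}z_i\rangle\le\tau$ for all $i\in F$. Since $V_F^{-1}$ decreases as $F$ grows, a union of flat sets is flat. So there is a largest flat set $F_*$, and its definition is symmetric in the patients.

Starting from $F_0$, delete violating indices one at a time. No member of $F_*$ is ever deleted, so the process ends at $F_*$. Deleting $i$ multiplies $\det(V_F/\Lambda)$ by $1-\langle z_i,V_F^{-1}z_i\rangle<e^{-\tau}$, and this determinant is always at least 1. Thus
$$|F_0\setminus F_*|\le\tau^{-1}\log\det(V_{F_0}/\Lambda).$$
By (4), $\mathbb EV_{F_0}/\Lambda\preceq I+2M^2T_0/\lambda$. Concavity of $\log\det$ and (3) give $\mathbb E|F_0\setminus F_*|\le D/\tau=Nb/2$.

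Let $B'$ be the set of values $x_0\in B$ for which $0\notin F_*$. Exchangeability gives $\mathbb P(X\in B')\le b/2$.

**Step 2.** Prediction. For $i,j\in F_*$ put $\Pi_{ij}=\langle z_i,V_{F_*}^{-1}z_j\rangle$. Then $0\preceq\Pi\preceq I$, so
$$\sum_i\Pi_{ij}^2\le\Pi_{jj}\le\tau.\tag{6}$$
When $0\in F_*$, define
$$\hat\eta(x_0)=\frac1{1-\Pi_{00}}\sum_{i\in F_*\setminus\{0\}}\Pi_{0i}a_iy_i.$$
This is the D-learning prediction from the retained patients. With $\boldsymbol\eta=(\eta_0(x_i))_{i\in F_*}$, we have
$$\hat\eta(x_0)-\eta_0(x_0)=\frac{u_0+\zeta}{1-\Pi_{00}},\qquad u_j=(\Pi\boldsymbol\eta-\boldsymbol\eta)_j,\qquad \zeta=\sum_{i\in F_*\setminus\{0\}}\Pi_{0i}a_ie_i.$$
Set $u_j=0$ for $j\notin F_*$, and $\zeta=0$ if $0\notin F_*$.

**Step 3.** Bias and noise. The vector $\Pi\boldsymbol\eta$ is the ridge fit to $\boldsymbol\eta$. Comparing its objective value with that of $f_\lambda$ gives
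$$\sum_ju_j^2\le\sum_{i\in F_0}r(x_i)^2+\Lambda\|f_\lambda\|^2.$$
Exchangeability, (2) and (4) yield $\mathbb Eu_0^2\lesssim b^{1-2/p}\delta^2$.

For the noise, Jensen's inequality and (6), applied to rows and then columns, give
$$\sum_{j\in F_*}\Big(\sum_{i\in F_*}\Pi_{ji}^2e_i^2\Big)^{p/2}\le\tau^{p/2-1}\sum_{i,j\in F_*}\Pi_{ji}^2|e_i|^p\le\tau^{p/2}\sum_{i=0}^N|e_i|^p.$$
Khintchine's inequality for the coins and exchangeability imply $\mathbb E|\zeta|^p\lesssim\tau^{p/2}$.

The prediction error is at most $4\max\{|u_0|,|\zeta|\}$. Hence the integrand in (5) is at most $16u_0^2/t+4^p|\zeta|^p/t^{p-1}$, which proves the claim. $\square$

We now apply this step at decreasing thresholds, as in elimination algorithms for bandits [3].

**Proposition 3.** *For each $0<h\le1$ there is a procedure that inspects a deterministic number $N(h)\lesssim h^{-\kappa-\gamma}$ of consecutive patients and randomizes some of them. It does not use the treatments or outcomes of the others. The harm to the randomized patients is $\lesssim h^{1-\kappa}$, and the returned rule satisfies $\mathbb E\operatorname{Reg}(\hat f)\lesssim h^{1+\gamma}$.*

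*Proof.* Take $\delta=h^{1+\gamma/p}$, so that $D\delta^{-2}\asymp h^{-\kappa}$. Let $k_*\ge0$ be the largest integer with $2^{k_*(1-1/p)}\delta\le1$. For $0\le k\le k_*$ define
$$t_k=2^kh,\qquad b_k=c_1t_k^\gamma,\qquad m_k=4D\delta^{-2}2^{-5k/4},\qquad R_k=\lceil(\gamma+\tfrac98)k\rceil,$$
where $c_1\ge2$ is fixed below. Since $p\ge4$, we have $m_k\ge4D\ge1$. Maximality of $k_*$ gives
$$(2t_{k_*})^{p-1}>h^{-(1+\gamma)}.\tag{7}$$
In particular $b_{k_*}\ge1$.

**Step 1.** The procedure. Start with $B_{k_*}=L^2(\mathcal T)$. For $k=k_*,\dots,1$ do the following.

Put $B_{k,0}=B_k$. For $j=0,\dots,R_k-1$, apply Proposition 2 to $B_{k,j}$ with
$$b=2^{-j}b_k,\qquad N=N_{k,j}=\lceil2^jm_k/b_k\rceil,$$
and set $B_{k,j+1}=B_{k,j}'$. The resulting predictors have disjoint domains and together define a function $\hat\eta_k$ on $B_k\setminus B_{k,R_k}$.

Where $|\hat\eta_k|>t_k$, set $\hat f=\operatorname{sign}\hat\eta_k$. Let $B_{k-1}$ be the set where $|\hat\eta_k|\le t_k$. On the leftover sets $B_{k,R_k}$, including $B_{0,0}:=B_0$, set $\hat f=1$.

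The number of patients inspected is at most
$$\sum_k\Big(\frac{2^{R_k}m_k}{b_k}+R_k\Big)\lesssim h^{-\kappa-\gamma}\sum_k2^{-k/8}+k_*^2\lesssim h^{-\kappa-\gamma}.$$

**Step 2.** Size of the undecided sets. We show by downward induction that $\mathbb P(X\in B_k)\le b_k$, which justifies each use of Proposition 2. This holds for $k=k_*$. Assume it for $k\geq1$, and put
$$w_k=\mathbb E\big[|\hat\eta_k-\eta_0|(X);\ X\in B_k\setminus B_{k,R_k},\ |\hat\eta_k-\eta_0|(X)>t_k\big].$$
Summing (5) over $j$ gives
$$w_k\lesssim h^{1+\gamma}\Big(c_1^{1-2/p}\,2^{k(\gamma(1-2/p)-1)}+R_k\,2^{k(1-3p/8)}\Big).$$
Since $\gamma\le1$ and $p\ge4$, there is $c_2$ independent of $c_1$ such that
$$w_k\le c_2c_1^{1-2/p}\,2^{-k/p}h^{1+\gamma}.\tag{8}$$
On $B_{k-1}$, either $|\eta_0|\le2t_k$ or $|\hat\eta_k-\eta_0|>t_k$. Therefore
$$\mathbb P(X\in B_{k-1})\le M(2t_k)^\gamma+\frac{w_k}{t_k}\le\big(4M+c_2c_1^{1-2/p}\big)t_{k-1}^\gamma.$$
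Fixing $c_1$ large enough closes the induction.

**Step 3.** Regret and harm. Let $v_k=\mathbb E[|\eta_0(X)|;\,X\in B_k,\ |\eta_0(X)|>4t_k]$. For $k<k_*$, this event implies $|\hat\eta_{k+1}-\eta_0|\ge|\eta_0|/2>t_{k+1}$, so $v_k\le2w_{k+1}$. Also $v_{k_*}\lesssim t_{k_*}^{1-p}\lesssim h^{1+\gamma}$ by (7). Thus $\sum_kv_k\lesssim h^{1+\gamma}$, and
$$\mathbb E[|\eta_0(X)|;\,X\in B_{k,j}]\le4t_k\min\{1,2^{-j}b_k\}+v_k.\tag{9}$$

A wrong sign decision at level $k$ has $|\hat\eta_k-\eta_0|>t_k+|\eta_0|$. Such decisions contribute at most $2w_k$ to the regret. Applying (9) to the leftover sets, and using (8) and $t_kb_k2^{-R_k}\lesssim h^{1+\gamma}2^{-k/8}$, we obtain
$$\mathbb E\operatorname{Reg}(\hat f)\le2\sum_{k\ge1}w_k+2\sum_{k\ge0}\big(4t_kb_k2^{-R_k}+v_k\big)\lesssim h^{1+\gamma}.$$

A randomized patient with predictor $x$ has expected harm $|\eta_0(x)|$. By (9), the total is at most
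$$\sum_k4R_kt_k(m_k+1)+N(h)\max_kv_k\lesssim h^{1-\kappa}\sum_kR_k2^{-k/4}+h^{1-\kappa}\lesssim h^{1-\kappa}.\qquad\square$$

**Proof of the upper bounds in Theorems 1.1 and 1.2.** Let $h_l=2^{-l}$ and $\hat f_0\equiv1$. Divide the patients into epochs $l=1,2,\dots$ of length $\lceil c_3h_l^{-\kappa-\gamma}\rceil$, with $c_3$ large enough that this length is at least $N(h_l)$. In epoch $l$, run Proposition 3 with $h=h_l$ to obtain $\hat f_l$. Treat every patient who is not randomized by $\hat f_{l-1}$.

The harm in epoch $l$ is
$$\lesssim h_l^{1-\kappa}+h_l^{-\kappa-\gamma}h_{l-1}^{1+\gamma}\lesssim h_l^{1-\kappa}.$$
If patient $n$ lies in epoch $l$, then $n\asymp h_l^{-\kappa-\gamma}$. Summing over the epochs and returning $\hat f_{l-1}$ gives
$$\mathcal H_n\lesssim n^{\frac{\kappa-1}{\kappa+\gamma}},\qquad \mathbb E\operatorname{Reg}(\hat f)\lesssim n^{-\frac{1+\gamma}{\kappa+\gamma}}.$$
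Choose $c_*$ so that this harm is at most $H/2$.

For the other term in Theorem 1.2, let $c_4\ge1$ bound $\mathbb E|\eta_0(X)|$ over $\mathcal P$. Randomize the first $m=\lfloor H/(2c_4)\rfloor$ patients and apply the design above to the rest. The total harm is at most $H$. By Proposition 1, the rule $\operatorname{sign}\langle\hat\beta_m,\cdot\rangle$ has expected regret $\lesssim H^{-(1+\gamma)/\kappa}$. Use whichever of the two designs has the smaller bound. $\square$

## 4. Lower bounds

The hard population has two groups, and the main effect plays a different role in each. In one group the best treatment is evident, and under that treatment the main effect cancels the unknown part of the treatment effect. These patients are informative only when given the other treatment. In the second group the decision is difficult, and the main effect acts as noise of the largest order that Assumption 2 permits.

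**Proposition 4.** *Let $M\ge M_0(p)$, let $c_0=1/3000$, and let $h$ be sufficiently small, with $n\le c_0h^{-\kappa-\gamma}$. Every design with $\sup_{\mathcal P}\mathcal H_n\le c_0h^{-\kappa}$ satisfies*
$$\sup_{\mathcal P}\mathbb E\operatorname{Reg}(\hat f)\ge\frac{h^{1+\gamma}}{20},\qquad \sup_{\mathcal P}\mathcal H_n\ge\frac{nh^{1+\gamma}}{20}.$$

*Proof.* **Step 1.** Construction. Put $q=h^\gamma/2$ and $\delta=hq^{1/p}$. Let $d$ be the largest odd integer not exceeding $\delta^{-1/s}$, and put $\nu=\delta/\sqrt d$. Then $\nu^2\le3h^\kappa$. Let $\Gamma\in[1,3]$ be an even integer multiple of $\nu$.

Take independent variables $S\sim\mathrm{Bernoulli}(q)$, fair signs $G_0,\dots,G_d$, and standard Gaussians $\xi_1,\dots,\xi_J$. The integer $J$ is chosen in Step 3. Set
$$U=(1-S)G_0,\qquad \sigma=q^{-S/p},$$
so that $\sigma\ge1$ and $\mathbb E\sigma^p\le2$.

Choose orthonormal eigenfunctions $\phi_0,\dots,\phi_d,\psi_1,\dots,\psi_{d+J}$ of $L_K$. We require the $\phi_l$ to have eigenvalues $\varrho_l>0$, and the $\psi_j$ to have eigenvalues at most $(d+J)^{-2\alpha}$. This is possible because $L_K$ is compact and has infinite rank. Define
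$$X=\varrho_0^{-1/2}U\phi_0+d^{-\alpha}\sum_{l=1}^d\varrho_l^{-1/2}\sigma G_l\phi_l+\sum_{l=1}^dUG_l\psi_l+\sum_{j=1}^J\sigma\xi_j\psi_{d+j}.$$
For $\omega\in\{-1,1\}^d$ and $1\le j_*\le J$, take $\epsilon\sim N(0,1)$ and
$$\beta_0=\Gamma\varrho_0^{1/2}\phi_0+\nu d^\alpha\sum_{l=1}^d\omega_l\varrho_l^{1/2}\phi_l,\qquad \mu_0=\psi_{d+j_*}-\nu\sum_{l=1}^d\omega_l\psi_l.$$
Writing $Z_\omega=\nu\sum_{l=1}^d\omega_lG_l$, we get
$$\eta_0(X)=\Gamma U+\sigma Z_\omega,\qquad y=a\Gamma U+(a\sigma-U)Z_\omega+\epsilon',\qquad \epsilon'=\sigma\xi_{j_*}+\epsilon.\tag{10}$$
All these models share the same law of $X$.

**Step 2.** Membership in $\mathcal P$. The variables $U$, $\sigma G_l$, $UG_l$ and $\sigma\xi_j$ are centered and uncorrelated, with variances in $[\frac12,2]$. By Khintchine's inequality, Gaussian moments and $\mathbb E\sigma^p\le2$, the $L^p$ norm of a linear combination is at most a constant depending on $p$ times the Euclidean norm of its coefficients. Also $\|L_C^{1/2}\mu_0\|^2\le3$. This gives Assumption 2.

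The operator $T_0=T_1$ is diagonal. It has three blocks, of sizes $m=1,\ d,\ d+J$, and the eigenvalues in a block of size $m$ are at most $2m^{-2\alpha}$. Since $2\alpha\ge1$, each block contributes at most
$$m\min\{1,2m^{-2\alpha}/\lambda\}\le2\lambda^{-1/(2\alpha)}$$
to $\mathcal N(\lambda)$. This gives Assumption 4. Solving for $g_0$ coordinatewise gives $\|g_0\|^2\le9+2\delta^2d^{2s}\le11$, which is Assumption 3.

For Assumption 1 it suffices to consider $t<\frac12$. The variable $Z_\omega/\nu$ takes odd integer values, each with probability at most $d^{-1/2}$. Hence
$$\mathbb P(S=1,\ |\eta_0|\le t)\le q\min\{1,2t/h\}\le t^\gamma.$$
On $S=0$, the ratio $\eta_0/\nu$ is an odd integer, so $|\eta_0|\le t$ is impossible for $t<\nu$. For $\nu\le t<\frac12$ it forces $|Z_\omega|>\frac12$. By Hoeffding's inequality this has probability at most $2e^{-1/(8\delta^2)}\le\nu\le t^\gamma$ when $h$ is small.

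**Step 3.** The unknown coordinate acts as noise. Draw $\omega$ and $j_*$ independently and uniformly. Compare the real trial with an *ideal* trial in which, given all predictors and $\omega$, the $\epsilon_i'$ in (10) are independent $N(0,1+\sigma_i^2)$ variables.

Let $\varphi_v$ be the $N(0,v)$ density. After averaging over $j_*$, the real law has density $J^{-1}\sum_j\ell_j$ with respect to the ideal law, where
$$\ell_j=\prod_{i=1}^n\frac{\varphi_1(\epsilon_i'-\sigma_i\xi_{ij})}{\varphi_{1+\sigma_i^2}(\epsilon_i')}.$$
Under the ideal law, given $(\sigma_i,\epsilon_i')_{i\le n}$, the $\ell_j$ are i.i.d. with mean one. By the $L^1$ law of large numbers, the total variation distance tends to zero as $J\to\infty$, uniformly over designs.

Moreover, $|\eta_0|$ has a bound independent of $J$. We may thus fix $J$ so that, for every design, the average harm and the average regret in the two trials differ by at most $\min\{c_0,h^{1+\gamma}/20\}$. The ideal trial then has average harm at most $2c_0h^{-\kappa}$.

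**Step 4.** Information in the ideal trial. We use Assouad's method [18]. Let $P_\omega$ be the law of the data, including the auxiliary randomness, and let $\mathcal H_\omega$ be the harm. Let $\omega^l$ be $\omega$ with its $l$th sign flipped. The flip changes $Z_\omega$ by $\pm2\nu$.

By (10) and the chain rule, a patient contributes at most $4\nu^2$ to $\mathrm{KL}(P_\omega\|P_{\omega^l})$. The contribution is zero if $S=0$ and $a=U$. A patient with $S=0$ and $a\ne U$ suffers harm at least 1 unless $|Z_\omega|>\frac12$, which has probability at most $4\delta^2$. Therefore
$$\mathrm{KL}(P_\omega\|P_{\omega^l})\le4\nu^2(nq+4n\delta^2+\mathcal H_\omega)\le12h^\kappa(5nh^\gamma+\mathcal H_\omega).$$
The average over $\omega$ is at most $84c_0$.

Put $\bar\omega=\mathbb E[\omega\mid\text{data}]$. Then $\mathbb E|\bar\omega_l|$ is the total variation distance between the laws of the data given $\omega_l=1$ and given $\omega_l=-1$. Convexity and Pinsker's inequality [7] give $\mathbb E|\bar\omega_l|\le\sqrt{42c_0}\le\frac18$. Hence $\mathbb E\sum_l\bar\omega_l^2\le d/8$.

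Let $f$ be any rule built from the data, and put $v_l=\mathbb E_X[f(X)G_l\mid S=1]$. Bessel's inequality gives $\sum_lv_l^2\le1$, so
$$\mathbb E\sum_l\omega_lv_l=\mathbb E\sum_l\bar\omega_lv_l\le\sqrt{d/8}.$$
Comparing second and fourth moments gives $\mathbb E|\sum_{l=1}^dG_l|\ge\sqrt{d/3}$. Keeping only the group $S=1$, where $\sigma\nu=h/\sqrt d$, we obtain
$$\mathbb E\operatorname{Reg}(f)\ge\frac{qh}{\sqrt d}\Big(\sqrt{d/3}-\sqrt{d/8}\Big)\ge\frac{h^{1+\gamma}}{10}.$$

This applies to the final rule. It also applies to the rule used for patient $i$, which is independent of $x_i$. So the ideal average harm is at least $nh^{1+\gamma}/10$. Step 3 transfers both bounds to the real trial. $\square$

**Proof of the lower bounds in Theorems 1.1 and 1.2.** Put $h_n=(c_0/n)^{1/(\kappa+\gamma)}$. For any design, either its worst-case harm exceeds $c_0h_n^{-\kappa}=nh_n^\gamma$, or Proposition 4 applies. In both cases that harm is at least $nh_n^{1+\gamma}/20\asymp n^{(\kappa-1)/(\kappa+\gamma)}$, which proves Theorem 1.1. For Theorem 1.2, apply Proposition 4 with $h=\min\{h_n,(c_0/H)^{1/\kappa}\}$. $\square$

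## 5. Discussions

A main effect of bounded variance changes only constants in a randomized trial. Our results show that, for positive margin exponents, it changes the rates once the welfare of the participants is counted. This happens even though the main effect is exactly linear.

The results have three limits. First, they cover $\gamma\le1$, which is the full possible range when $\eta_0(X)$ has a density bounded below near zero. We have not determined the rates for $\gamma>1$, or for a margin condition that exempts an atom at zero. Second, the class $\mathcal P$, like the constants in [10], does not involve a bound on $\mathbb E\|X\|^2$, and Step 3 of Proposition 4 uses this freedom. Bounding both $\mathbb E\|X\|^2$ and $\|\mu_0\|$ makes the main effect learnable and may change the rates. Third, our designs use the parameters of $\mathcal P$, and adaptation to them remains open.
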